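\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\title{Incremental Reshaped Wirtinger Flow Escapes Local Minima\\ down to the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider recovering $x\in\R^n$ from $m$ Gaussian magnitude measurements by minimizing the amplitude loss, with $m/n\to\alpha$. Zhang, Zhou, Liang and Chi observed that stochastic gradient descent on this loss (IRWF) succeeds at sample sizes where batch gradient descent (RWF) is caught by local minima near the signal, and they asked for a theory of this escape. We find the exact thresholds. The local threshold of RWF is $\alpha=2$. For $1<\alpha<2$, every ball of fixed radius around the signal contains exponentially many spurious local minima, and RWF fails even from a small random perturbation of the signal. The threshold of IRWF is $\alpha=1$, below which the data do not determine the signal. For every $\alpha>1$ and every step size $\eta/n$ with $0<\eta<2$, IRWF reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ passes, with probability close to one, from any point of a ball of dimension-free radius. This includes the spurious minima themselves. Moreover, for every $\alpha>1$, IRWF converges to the signal almost surely from every starting point in $\R^n$. Both guarantees also hold for the randomized Kaczmarz method.
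\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal given only the magnitudes of linear measurements. It originates in diffraction imaging and has become a standard test case for nonconvex optimization. We study its real Gaussian form.

\begin{problem}\label{pb}
Recover a fixed nonzero $x\in\R^n$, up to sign, from
\[
y_i=|a_i^Tx|,\qquad i=1,\dots,m,
\]
where the known vectors $a_i\sim\cN(0,I_n)$ are independent.
\end{problem}

If $m\le n$, every choice of signs gives a solution, so recovery is impossible. If $m\ge n+1$, the solution is almost surely unique up to sign. The information-theoretic limit for the ratio $m/n$ is therefore $1$.

Zhang, Zhou, Liang and Chi \cite{zzlc} proposed to minimize the amplitude loss
\begin{equation}\label{eq:loss}
\ell(z)=\frac1{2m}\sum_{i=1}^m\big(|a_i^Tz|-y_i\big)^2
\end{equation}
by gradient descent, which they called \emph{reshaped Wirtinger flow} (RWF), or by stochastic gradient descent, which they called \emph{incremental} RWF (IRWF). Up to a normalization of the step, IRWF is the randomized Kaczmarz method for phase retrieval \cite{wei}. Their analysis assumes $m\ge Cn$ for a large constant $C$. In that regime the loss behaves like a convex function near $\pm x$, and the two methods work for the same reason.

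Their experiments show something that this analysis does not explain. IRWF needs markedly fewer samples than RWF, and it keeps converging when the loss has spurious local minima close to the global ones. They end by asking for a proof that stochastic methods escape these minima efficiently. This is a concrete case of a widely held belief, namely that sampling noise lets stochastic gradient descent (SGD) solve problems on which gradient descent fails. An argument based on a benign landscape cannot establish it, because such an argument applies to the batch method as well.

\subsection{Our Contribution}

We let $m/n\to\alpha$ and determine how small $\alpha$ can be for each method. The algorithms are unmodified: they reuse one fixed data set, with no truncation, added noise or restarts.

\begin{itemize}
\item \textbf{RWF has local threshold $2$} (Theorems \ref{th:land} and \ref{th:fail}). For $\alpha>2$, it converges geometrically on a ball of dimension-free radius. For $1<\alpha<2$, a ball of small relative radius $r$ contains $\exp(cr^2n)$ spurious local minima, and RWF fails from a random start at distance $r$.

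\item \textbf{IRWF escapes these minima efficiently for every $\alpha>1$} (Theorem \ref{th:local}). From every point of a ball of dimension-free radius, it reaches accuracy $\epsilon$ in $O(n\log(1/\epsilon))$ single-sample updates, with probability close to one. This is the order needed when all signs are known.

\item \textbf{IRWF converges globally for every $\alpha>1$} (Theorem \ref{th:global}). From every point of $\R^n$, its iterates converge to $x$ or $-x$ almost surely. Its sample complexity thus attains the information-theoretic limit, including the constant.
\end{itemize}

For $1<\alpha<2$, with the same loss, data and starting point, gradient descent therefore fails while SGD converges at a linear rate. The efficiency guarantee is local. The global theorem does not bound the time needed to enter the neighborhood of the signal.

\subsection{Connection to Related Work}

After \cite{zzlc,wei}, local linear convergence of randomized Kaczmarz was proved by Tan and Vershynin \cite{tv1} and by Jeong and G\"unt\"urk \cite{jg}, and in the complex case by Huang and Wang \cite{hw}. These results need $m\ge Cn$ with $C$ large. They rest on a one-step decrease of the expected squared error, which is impossible at a spurious stationary point. We borrow the stopped supermartingale argument of \cite{tv1,jg}, but we need a different potential. Convergence from an arbitrary start was proved in \cite{tv2} with $O(n\log n)$ fresh samples.

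At small sampling ratios, Mignacco, Urbani and Zdeborov\'a \cite{muz} used simulations and dynamical mean-field theory for the intensity loss. They found that gradient descent can be trapped very close to the signal while SGD recovers it, and that the time a sample stays out of the minibatch matters. This is the closest precedent for the mechanism proved here. Kamali and Urbani \cite{ku} gave similar evidence in a related model, and Fan and Wang \cite{fw} characterized the high-dimensional dynamics of multi-pass SGD. Spurious minima of other phase retrieval losses are studied in \cite{mbb,wdj}. We know of no earlier proof of a sharp recovery threshold for multi-pass SGD on Problem \ref{pb}.

Other kinds of algorithms do work at small ratios. Approximate message passing has been analyzed for the loss \eqref{eq:loss} in \cite{mxm}, and its Bayes-optimal version reaches any fixed accuracy above $\alpha\approx1.13$ \cite{csx}. Lattice reduction works with $m=n+1$ on exact data \cite{szb}. Our subject is the threshold of the gradient methods themselves.

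The proofs use several classical ideas: restricted isometries \cite{ct}, the tridiagonal form of Wishart matrices \cite{de}, Ekeland's penalized minimization \cite{ek}, and drift and accessibility arguments for Markov chains \cite{mt}.

\subsection{Paper Organization and Notations}

Section \ref{sec:rwf} treats RWF, Section \ref{sec:irwf} treats IRWF, and Section \ref{sec:conc} concludes. Complete proofs are in the appendix.

We write $A$ for the matrix with rows $a_i^T$, and $\dist(z,x)=\min\|z\pm x\|$. Subscripts such as $A_S$, $v_S$ and $G_{SS}$ denote restriction to an index set; restricted vectors are padded with zeros when needed. We set $\sgn(0)=1$. (With the convention $\sgn(0)=0$ of \cite{zzlc}, the origin would be a fixed point.) Throughout, $n\to\infty$ and $m/n\to\alpha\in(1,\infty)$. \emph{With high probability} means with probability tending to one over $A$. We put
\[
\beta=1/\alpha,\qquad \lambda_\pm=(1\pm\sqrt\beta)^2 .
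\]
Positive constants $c,C$ do not depend on $n$ and may change between occurrences.

\section{Reshaped Wirtinger Flow}\label{sec:rwf}

RWF with step size $\mu$ is the iteration
\begin{equation}\label{eq:rwf}
z^{(t+1)}=z^{(t)}-\mu\nabla\ell(z^{(t)}),\qquad
\nabla\ell(z):=\frac1m\sum_{i=1}^m\big(a_i^Tz-y_i\sgn(a_i^Tz)\big)a_i .
\end{equation}

\subsection{Local Minima near the Signal}

Suppose that exactly one measurement, say the $i$th, is given the wrong sign. The least-squares solution $z$ of the resulting linear system satisfies
\[
a_i^Tz=(1-2P_{ii})\,a_i^Tx,\qquad P=A(A^TA)^{-1}A^T .
\]
The leverage $P_{ii}$ is close to $1/\alpha$. Hence the fit confirms the wrong sign if $\alpha<2$ and corrects it if $\alpha>2$. This calculation gives the true threshold, even when a small fraction of all signs is wrong.

\begin{theorem}\label{th:land}
Consider Problem \ref{pb}.
\begin{itemize}
\item[(a)] Let $\alpha>2$. There is $r_0>0$ such that, for every sufficiently small fixed $\mu>0$, there is $\rho>0$ with the following property. With high probability, every start with $\dist(z^{(0)},x)\le r_0\|x\|$ gives $\dist(z^{(t)},x)\le(1-\rho)^t\dist(z^{(0)},x)$ for all $t$.
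\item[(b)] Let $1<\alpha<2$. There are $c,C,r_0>0$ such that, with high probability, for every $r\in[Cn^{-1/2},r_0]$ the shell $cr\|x\|\le\|z-x\|\le r\|x\|$ contains at least $\exp(cr^2n)$ strict local minimizers of $\ell$ with positive loss. Near each of them, $\ell$ is a strongly convex quadratic.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:land}.
\end{proof}

\subsection{Failure of RWF from a Random Warm Start}

The obstruction is not confined to specially chosen starting points.

\begin{theorem}\label{th:fail}
Let $1<\alpha<2$, $0<\mu<1/\lambda_+$ and $p\in(0,1)$. There is $r_0>0$ such that the following holds for every fixed $r\in(0,r_0]$. Start RWF at $z^{(0)}=x+r\|x\|g$, where $g\sim\cN(0,I_n/n)$ is independent of $A$. Then the probability, over $A$ and $g$, that $\dist(z^{(t)},x)\to0$ is at most $p+o(1)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:fail}.
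\end{proof}

\section{Incremental Reshaped Wirtinger Flow}\label{sec:irwf}

\subsection{IRWF: Algorithm and Geometric Convergence}

Algorithm \ref{alg} covers both IRWF and the relaxed randomized Kaczmarz method. The value $\eta=1$ gives the step recommended in \cite{zzlc} and the method of \cite{wei}, respectively.

\begin{algorithm}[ht]
\caption{IRWF and randomized Kaczmarz}\label{alg}
\textbf{Input}: $\{a_i,y_i\}_{i=1}^m$, a starting point $z^{(0)}$, and $\eta\in(0,2)$.\\
\textbf{Step sizes}: $\mu_i=\eta/n$ (IRWF) or $\mu_i=\eta/\|a_i\|^2$ (Kaczmarz).\\
\textbf{Loop}: for $t=0,1,\dots$, draw $i$ uniformly from $\{1,\dots,m\}$, independently of the past, and set
\[
z^{(t+1)}=z^{(t)}-\mu_i\big(a_i^Tz^{(t)}-y_i\sgn(a_i^Tz^{(t)})\big)a_i .
\]
\end{algorithm}

A wrong sign survives under RWF because the offending measurement supports it at every iteration. Under IRWF, that measurement is left out for $K$ consecutive passes with probability about $e^{-K}$. Meanwhile the other measurements pull the iterate toward $x$, at a dimension-free rate since $\alpha>1$. A wrong sign should therefore be repaired in $O(1)$ passes on average. The next theorem shows that this mechanism prevails when order $n$ wrong signs interact and new ones keep being created.

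\begin{theorem}\label{th:local}
Let $\alpha>1$ and $0<\eta<2$. There are $r_0,\rho,C>0$, depending only on $\alpha$ and $\eta$, such that the following holds with high probability. For every $p\in(0,1)$ and every $z^{(0)}$ with $\dist(z^{(0)},x)\le r_0\sqrt p\,\|x\|$, Algorithm \ref{alg} satisfies
\[
\dist^2(z^{(t)},x)\le\frac Cp\Big(1-\frac\rho n\Big)^t\dist^2(z^{(0)},x)\qquad\text{for all }t\ge0,
\]
with probability at least $1-p$ over the sampled indices.
\end{theorem}

\begin{proof}[Outline of the Proof]
The details are in Appendix \ref{app:local}. To each measurement $i$ we attach a seminorm of the error $h=z-x$, built from the numbers $a_i^T(A^TA)^kh$. Up to small interaction terms, it decays under the updates of the other measurements. An update with measurement $i$ increases it only when the sign is wrong, and then by at most a multiple of $y_i$. We compose this seminorm with a function so concave that the steady decay outweighs the occasional increases. Summing over $i$ and adding $\|h\|^2$ gives a potential comparable to $\|h\|^2$. Its expectation contracts at every point of the ball, including the local minima of $\ell$.
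\end{proof}

The starting point in Theorem \ref{th:local} may depend on the data. It can be any sufficiently close local minimizer from Theorem \ref{th:land}(b), or the start at which RWF fails in Theorem \ref{th:fail}. For fixed $p$, accuracy $\epsilon$ costs $O(\log(1/\epsilon))$ passes, or $O(n^2\log(1/\epsilon))$ operations.

\subsection{Global Convergence at the Information-Theoretic Limit}

When $\alpha$ is close to one, there are points far from $\pm x$ that fit the data almost perfectly. The noise of IRWF is small at such points, and each update has only $m$ possible outcomes. The iterates could therefore be confined forever to a set away from the signal. We show that no such set exists.

\begin{theorem}\label{th:global}
Let $\alpha>1$ and $0<\eta<2$, and let $\rho$ be as in Theorem \ref{th:local}. With high probability, for every $z^{(0)}\in\R^n$, Algorithm \ref{alg} converges to $x$ or $-x$ almost surely, and
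\[
\sup_{t\ge0}\ (1-\rho/n)^{-t}\dist^2(z^{(t)},x)<\infty\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}[Outline of the Proof]
The details are in Appendix \ref{app:global}. If the theorem fails, there is a closed invariant set that avoids a neighborhood of $\pm x$. Take a point of this set that solves some equations with their correct signs. Suitably chosen updates can correct one more sign, and further updates restore the equations already solved. The reason is that the updates pushing a well-chosen measurement in the right direction have total influence of order $n^{3/2}$, whereas at an extremal point of the invariant set this influence is $O(n^{4/3})$. We repeat until almost $n$ equations are solved correctly. The remaining problem is heavily oversampled, and this gives a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conc}

For real Gaussian phase retrieval with the amplitude loss, random sampling lowers the threshold for local recovery from $2n$ to $n$ measurements. Between these thresholds the signal is surrounded by exponentially many local minima, and IRWF passes through them at a linear rate. It also converges from every starting point throughout this range.

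Three questions remain. First, our radius and rate deteriorate quickly as $\alpha\downarrow1$ or $\eta\downarrow0$, and we do not know the smallest $\alpha$ at which the waiting time in Theorem \ref{th:global} is polynomial. Second, the proof of Theorem \ref{th:local} uses the long gaps produced by sampling with replacement, so cyclic and reshuffled orders may have different thresholds. Third, our arguments rely on the discreteness of real signs and do not cover complex measurements.

\appendix
\bigskip
\noindent{\LARGE\textbf{Appendix}}
\medskip

We assume $\|x\|=1$. We also multiply each $a_i$ by a sign so that $a_i^Tx=y_i>0$. This changes only the sign assigned when $a_i^Tz=0$, and the proofs allow either choice there. The events of Appendix \ref{app:prelim} are invariant under this operation. Put
\[
b_i=a_i/\sqrt m,\quad \tau_i=y_i/\sqrt m,\quad B=A/\sqrt m,\quad H=B^TB,\quad P=BH^{-1}B^T,\quad w(S)=\sum_{i\in S}\tau_i^2 .
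\]
For $z=x+h$, let $u=Bh$. Row $i$ is \emph{wrong} at $z$ if it is assigned the sign $-1$, which requires $u_i\le-\tau_i$. Set $e_i=2\tau_i$ for wrong rows and $e_i=0$ otherwise. Then
\begin{equation}\label{eq:basic}
\ell(z)=\tfrac12\|u+e\|^2,\qquad \nabla\ell(z)=Hh+B^Te,\qquad |e_i|\le2\tau_i\mathbf 1_{\{|u_i|\ge\tau_i\}}\le2|u_i| .
\end{equation}
Other symbols are local to the section in which they are defined.

\section{Supporting Facts on Gaussian Measurements}\label{app:prelim}

The following standard facts hold with high probability \cite{bs,ver}.
\begin{itemize}
\item The spectrum of $H$ lies in $[\lambda_--o(1),\lambda_++o(1)]$. Its empirical distribution converges to the Marchenko--Pastur law, with density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\beta\lambda)$.
\item Uniformly in $i\ne j$, $\|a_i\|^2=(1+o(1))n$ and $|a_i^Ta_j|\le C\sqrt{n\log n}$. Also $\|y\|^2\le2m$.
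\item For fixed $\theta>0$, at most $\theta m$ of the $y_i$ are below $\theta$. Consequently
\begin{equation}\label{eq:sparse}
w(S)\le\theta^3\quad\Longrightarrow\quad|S|\le2\theta m .
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:rip}
Fix $\delta\in(0,1/2)$, and take at most $n+1$ deterministic functions $F:(0,\infty)\to\R$. With high probability, each matrix $G=BF(H)B^T$ satisfies
\[
\Big\|G_{SS}-\frac{\tr G}{m}I\Big\|\le C\sqrt{\delta\log(1/\delta)}\,\|G\|\qquad\text{for all }|S|\le\delta m,
\]
where $C$ is universal.
\end{lemma}
\begin{proof}
Multiplying $B$ on the left by an orthogonal matrix preserves its law and leaves $H$ unchanged. So the law of $G$ is invariant under orthogonal conjugation. By concentration on the sphere, a fixed unit vector $v$ satisfies $|v^TGv-\tr G/m|\le t\|G\|$ except with probability $2e^{-cmt^2}$. Take a union bound over the functions, the supports of size $\lfloor\delta m\rfloor$, and a $1/4$-net of the unit sphere on each support. There are at most $(n+1)(9e/\delta)^{\delta m}$ events.
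\end{proof}

Combining the lemma with \eqref{eq:sparse}, for every $\epsilon>0$ there is $w_0>0$ such that, with high probability,
\begin{equation}\label{eq:P}
\|P_{SS}-\beta I\|\le\epsilon\qquad\text{whenever }w(S)\le w_0\text{ or }|S|=1 .
\end{equation}

\begin{lemma}\label{lem:ball}
Fix $\epsilon,r,R>0$. There is $c>0$ such that, with high probability:
\begin{itemize}
\item[(a)] for every $v\ne0$, at most $(1+\epsilon)n$ rows satisfy $|a_i^Tv|\le c\|v\|$;
\item[(b)] if $\|z\|\le R$ and $\dist(z,x)\ge r$, at most $(1+\epsilon)n$ rows satisfy $\big||a_i^Tz|-y_i\big|\le c$;
\item[(c)] if $|S|\le(1-\epsilon)n$ and $i\notin S$, the projection of $a_i$ onto $\ker A_S$ has norm at least $c\sqrt n$.
\end{itemize}
\end{lemma}
\begin{proof}
For (b), note that $||a_i^Tz|-y_i|=\min|a_i^T(z\pm x)|$. For a fixed $z$ in the given set, this is at most $2c$ with probability at most $Cc$. Choose a constant $c'$ such that $\|A\|^2c'^2\le\epsilon n/2$ with high probability, and take a $c'c$-net of the set, of size at most $(C/c)^n$. Passing to the nearest net point changes at most $\epsilon n/2$ residuals by more than $c$. So if (b) fails, some net point has at least $(1+\epsilon/2)n$ residuals of size at most $2c$. This has probability at most $(C/c)^n2^m(Cc)^{(1+\epsilon/2)n}$, which tends to zero for small $c$. The same argument on the unit sphere proves (a).

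In (c), the projection is a standard Gaussian vector in dimension $d\ge\epsilon n$. Its norm is at most $t\sqrt d$ with probability at most $(t\sqrt e)^d$. For small $t$, this beats a union bound over the $m2^m$ pairs $(i,S)$.
\end{proof}

\section{Proof of Theorem \ref{th:land}: Local Minima near the Signal}\label{app:land}

\paragraph{Part (a).} Let $\|h\|\le r_0$, and let $S$ be the set of wrong rows. Then $w(S)\le\|u\|^2\le Cr_0^2$. Since $u=Pu$, \eqref{eq:P} gives $\|u_S\|^2\le(\beta+\epsilon)\|u\|^2$ for small $r_0$. As $\beta<1/2$, a small $\epsilon$ yields
\[
\langle\nabla\ell(z),h\rangle=\|u\|^2+\langle e,u\rangle\ge\|u\|^2-2\|u_S\|^2\ge c\|h\|^2 .
\]
Also $\|\nabla\ell(z)\|\le C\|h\|$. One step therefore multiplies $\|h\|^2$ by at most $1-2c\mu+C^2\mu^2$.

\paragraph{Part (b).} For a set $S$, define
\[
v^S=\tau-2\tau_S,\qquad z^S=H^{-1}B^Tv^S=x-2H^{-1}B^T\tau_S,\qquad Q(S)=\|(I-P)\tau_S\|^2 .
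\]
Then $Bz^S=Pv^S$ and $4Q(S)=\|\tau\|^2-\|Pv^S\|^2$. Changing the membership of $i$ in $S$ changes $Q$ by
\[
v^S_i(Bz^S)_i-P_{ii}\tau_i^2 .
\]
Since $\beta>1/2$, \eqref{eq:P} gives $P_{ii}>1/2$ for all $i$.

Given a set $S_0$, let $S$ minimize $Q(S)+\frac12w(S\triangle S_0)$ over all sets. If $v_i^S(Bz^S)_i\le0$ for some $i$, changing its membership would lower this objective. Hence $Bz^S$ has strictly the signs of $v^S$. Near $z^S$ we thus have $\ell(z)=\frac12\|Bz-v^S\|^2$. So $z^S$ is a strict local minimizer, with loss $2Q(S)$.

Next we show that $S$ is close to $S_0$. Put $D=w(S\triangle S_0)$. Minimality gives $Q(S)+D/2\le Q(S_0)\le w(S_0)$, so $w(S)\le3w(S_0)$. If $3w(S_0)\le w_0$, then \eqref{eq:P} applies to both sets and gives
\[
(1-\beta-\epsilon)\big(w(S_0)-D\big)+D/2\le(1-\beta+\epsilon)w(S_0).
\]
Thus $D\le2\epsilon\,w(S_0)/(\beta-\frac12)$. We fix $\epsilon$ so small that $D\le w(S_0)/20$. It follows that $Q(S)$ and $\|z^S-x\|^2$ are both of order $w(S_0)$.

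With high probability at least $m/4$ rows have $y_i\in[1,2]$. Take $k=\lfloor c'r^2m\rfloor\ge1$ disjoint pairs of such rows, with $c'$ small. A binary word of length $k$ selects one row from each pair, and so defines a set $S_0$ with $k/m\le w(S_0)\le4k/m$. By Hoeffding's inequality and greedy selection, there are at least $e^{k/8}$ words at mutual Hamming distance at least $k/4$. Their sets satisfy $w(S_0\triangle S_0')\ge k/(2m)$, whereas $D\le k/(5m)$. The resulting sets $S$, and hence the minimizers $z^S$, are distinct. They lie in the required shell. \qed

\section{Proof of Theorem \ref{th:fail}: Failure of RWF}\label{app:fail}

Here $c$ and $C$ depend only on $\alpha$ and $\mu$, and $r$ is small. Write $h_t,u_t,e_t,\ell_t$ for the values along the trajectory, and set $v_t=\nabla\ell(z^{(t)})$ and $d_t=e_{t+1}-e_t$. The matrix $R=I-\mu H$ has spectrum in a fixed interval $[\varrho_1,\varrho_2]\subset(0,1)$. Define
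\[
D=\mu(I-\mu H/2),\qquad G_k=BH^{-1}R^kB^T,\qquad \kappa_k=\frac{\tr G_k}m=\frac{\tr R^k}m .
\]
Then $G_0=P$, $\|G_k\|\le\varrho_2^k$ and $\kappa_0\to\beta>1/2$.

\paragraph{Step 1: few rows are ever wrong.}
The loss is a minimum of quadratics with Hessian $H$, so
\begin{equation}\label{eq:descent}
\ell_{t+1}\le\ell_t-v_t^TDv_t .
\end{equation}
On a fixed small ball around $x$, $\ell$ is of order $\|h\|^2$. Indeed, if $S$ is the set of wrong rows, then $\|u\|^2\ge2\ell\ge\|u\|^2-\|u_S\|^2\ge c\|u\|^2$ by \eqref{eq:P}. One step multiplies $\|h\|$ by at most $C$, and $\|h_0\|\le2r$ with probability $1-o(1)$. Induction now gives $\|h_t\|\le Cr$ for all $t$. In particular, the iterates cannot converge to $-x$.

By \eqref{eq:basic}, $v_{t+1}=Rv_t+B^Td_t$. The support of $d_t$ has weight at most $Cr^2$, so \eqref{eq:P} gives $\|d_t\|\le C\|Pd_t\|\le C\|B^Td_t\|$. Therefore
\begin{equation}\label{eq:tv}
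\sum_{t\ge T}\|d_t\|^2\le C\sum_{t\ge T}\|v_t\|^2\le C\ell_T .
\end{equation}
Let $Z$ be the set of rows that are wrong at some time. Then $w(Z)\le\|e_0\|^2+\sum_t\|d_t\|^2\le Cr^2$, so $|Z|\le Cr^{2/3}m$ by \eqref{eq:sparse}. Apply Lemma \ref{lem:rip} for $k\le n$, and the bound on $\|G_k\|$ for $k>n$. For small $r$ this gives
\begin{equation}\label{eq:kernel}
\sum_{k\ge0}\|(G_k)_{ZZ}-\kappa_kI\|\le\epsilon:=r^{0.3}.
\end{equation}
From now on suppose that $h_t\to0$, so that $e_t=0$ eventually.

\paragraph{Step 2: the convergence must be geometric.}
Fix $T$ and write $v_{T+k}=R^kv_T+\tilde v_k$, where $\tilde v_k=\sum_{l<k}R^{k-1-l}B^Td_{T+l}$. Since $I-R^2=2HD$, summing a geometric series gives
\begin{equation}\label{eq:diss}
\sum_{k\ge0}\tilde v_k^TD\tilde v_k=\frac12\sum_{l,l'\ge T}d_l^TG_{|l-l'|}d_{l'}
\ge\frac12\sum_i\sum_{l,l'\ge T}\kappa_{|l-l'|}d_{l,i}d_{l',i}-C\epsilon\ell_T ,
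\end{equation}
where we used \eqref{eq:tv} and \eqref{eq:kernel}.

We claim that $\sum_{l,l'\ge T}\varrho^{|l-l'|}d_{l,i}d_{l',i}\ge e_{T,i}^2$ for every $\varrho\in(0,1)$. Cut the time axis into blocks by cutting each gap independently with probability $1-\varrho$. The left side is the expected sum of the squared block sums of $d_{\cdot,i}$. These block sums are integer multiples of $2\tau_i$, and they add up to $-e_{T,i}\in\{0,-2\tau_i\}$. This proves the claim. Summing over the eigenvalues $\varrho$ of $R$, we find that \eqref{eq:diss} is at least $\frac12\kappa_0\|e_T\|^2-C\epsilon\ell_T$.

By \eqref{eq:descent} and the triangle inequality, the left side of \eqref{eq:diss} is at most $(\sqrt{\ell_T}+C\|v_T\|)^2$. Moreover, $2\ell_T=\|(I-P)e_T\|^2+v_T^TH^{-1}v_T$. Hence
\[
\sqrt{\kappa_0}\,\|e_T\|\le(1+C\sqrt\epsilon)\sqrt{1-\kappa_0+\epsilon}\,\|e_T\|+C\|v_T\| .
\]
Because $\beta>1/2$, this gives $\|e_T\|\le C\|v_T\|$, and then $\|h_T\|\le C\|v_T\|$ by \eqref{eq:basic}. So \eqref{eq:descent} forces geometric decay, and
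\begin{equation}\label{eq:geo}
\|e_t\|^2\le Cr^2(1-c)^t .
\end{equation}

\paragraph{Step 3: the rows interact weakly.}
Let $\gamma_{t,i}=b_i^TR^th_0$. Unrolling \eqref{eq:rwf} and using $\mu BR^kB^T=G_k-G_{k+1}$, we have for $i\in Z$
\begin{equation}\label{eq:site}
u_{t,i}=\gamma_{t,i}-\sum_{l<t}(\kappa_{t-1-l}-\kappa_{t-l})e_{l,i}+\chi_{t,i},
\qquad
\Xi:=\sum_{t}\sum_{i\in Z}\chi_{t,i}^2\le4\epsilon^2\sum_t\|e_t\|^2 .
\end{equation}
The bound on the remainder $\chi$ follows from \eqref{eq:kernel} and Young's convolution inequality. By \eqref{eq:geo}, $\Xi\le Cr^{2.6}$. We now improve this bound.

When row $i$ is wrong for the first time, $\gamma_{t,i}+\chi_{t,i}\le-\tau_i$. With $\gamma_i^*=\sup_t|\gamma_{t,i}|$, it follows that
\[
w(Z)\le\sum_i\tau_i^2\mathbf 1_{\{\gamma_i^*\ge\tau_i/2\}}+4\Xi .
\]
Given $A$, $\gamma_{t,i}$ is a centered Gaussian of variance at most $2r^2\varrho_2^{2t}/m$, so $\E_g(\gamma_i^*)^4\le Cr^4/m^2$. The sum above thus has conditional mean at most $\frac1m\sum_iy_i^2\min\{1,Cr^4/y_i^4\}$. By the law of large numbers this is at most $Cr^3$ with high probability. Outside an event of probability $Cr^{0.4}+o(1)$, we conclude that $\|e_t\|^2\le4w(Z)\le Cr^{2.6}$ for all $t$. Together with \eqref{eq:geo} and \eqref{eq:site}, this gives
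\begin{equation}\label{eq:Xi}
\Xi\le Cr^{3.2}\log(1/r).
\end{equation}

\paragraph{Step 4: many rows cannot be repaired.}
Let $\Delta=2\beta-1>0$. Call row $i$ \emph{persistent} if $r\le y_i\le2r$ and
\[
\gamma_{t,i}+2\kappa_t\tau_i\le\Delta\tau_i/2\qquad\text{for all }t\ge0 .
\]
Such a row is wrong at time $0$. At the first time $t$ when it is not wrong, \eqref{eq:site} gives
\[
-\tau_i\le u_{t,i}=\gamma_{t,i}-2(\kappa_0-\kappa_t)\tau_i+\chi_{t,i},
\]
so $\chi_{t,i}\ge\Delta\tau_i/3$. By \eqref{eq:Xi}, there are at most $Cr^{1.2}\log(1/r)\,m$ persistent rows.

We now bound their number from below, without assuming convergence. Let $\xi_i=a_i^Tg$, and call $i$ a \emph{candidate} if $r\le y_i\le2r$ and $\xi_i\le-K$. Since $\|g\|\to1$ and $g^Tx\to0$, the fraction of candidates converges in probability to a number $\pi_0\ge c_Kr$, where $c_K>0$ depends only on $K$. Decompose
\[
a_i^TR^tg=\frac{a_i^TR^ta_i}{\|a_i\|^2}\,\xi_i+\zeta_{t,i}.
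\]
The coefficient of $\xi_i$ is at least $\varrho_1^t$. Given $A$, the variable $\zeta_{t,i}$ is centered, is independent of $\xi_i$, and has variance at most $2\varrho_2^{2t}$. A candidate is persistent if $\zeta_{t,i}\le\Delta/2-4\varrho_2^t+K\varrho_1^t$ for all $t$. For large $K$, the right side is at least $\Delta/4+K\varrho_1^t/2$ for all $t$. By Chebyshev's inequality, a candidate fails to be persistent with conditional probability at most
\[
q_K=\sum_{t\ge0}\frac{2\varrho_2^{2t}}{(\Delta/4+K\varrho_1^t/2)^2},
\]
and $q_K\to0$ as $K\to\infty$. By Markov's inequality there are at least $c_Krm/2$ persistent rows, except with probability $2q_K+o(1)$.

Choose $K$ with $2q_K\le p/2$. For all sufficiently small $r$, the two counts contradict each other and $Cr^{0.4}\le p/2$. Hence convergence has probability at most $p+o(1)$. \qed

\section{Proof of Theorem \ref{th:local}: Geometric Convergence of IRWF}\label{app:local}

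Put $f=u+e$ and $s=\eta\alpha$. An update with row $j$ replaces $h$ by $h-m\mu_jf_jb_j$, and $m\mu_j=s+o(1)$ uniformly in $j$. We first analyze the updates
\[
h^j=h-sf_jb_j ,
\]
and account for the $o(1)$ at the end. Let $F=\{i:|u_i|\ge\tau_i\}$. Since $s\|b_j\|^2=\eta+o(1)$ and $\eta<2$, \eqref{eq:basic} gives constants $c_1,C_1>0$ such that, for all $h\in\R^n$,
\begin{equation}\label{eq:norm}
\sum_j\big(\|h^j\|^2-\|h\|^2\big)=s\sum_j\big(-2u_jf_j+s\|b_j\|^2f_j^2\big)\le-c_1\|h\|^2+C_1w(F).
\end{equation}
We will construct a function whose drift cancels the term $w(F)$.

\subsection{Coordinates attached to one measurement}

Let $X=(H-(1+\beta)I)/\sqrt\beta$, and define the Chebyshev polynomials of $X$ by
\[
U_{-1}=0,\qquad U_0=I,\qquad U_{k+1}=XU_k-U_{k-1}.
\]
With $\omega=\beta^{1/4}<1$, define linear maps into the space of square-summable sequences by
\[
\Gamma_ih=\big(\omega^k\,b_i^TU_kh\big)_{k\ge0}.
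\]
The coordinate $k=0$ of $\Gamma_ih$ is $u_i$. Write $\delta_0=(1,0,0,\dots)$ and
\[
E_{ij}=\Gamma_ib_j-\beta\,\mathbf 1_{\{i=j\}}\delta_0 .
\]

\begin{lemma}\label{lem:coord}
Let $\nu=(1-\beta^{1/4})(1-\beta^{3/4})>0$. For every $\epsilon>0$ there is $\delta>0$ such that, with high probability:
\begin{itemize}
\item[(a)] $\sum_i\|\Gamma_ih\|^2\le C\|h\|^2$ for all $h$, where $C$ depends only on $\alpha$;
\item[(b)] $\big\langle\Gamma_ih,\sum_ju_jE_{ij}\big\rangle\ge\nu\|\Gamma_ih\|^2$ for all $h$ and $i$;
\item[(c)] $\sum_{i\in S}\big\|\sum_{j\in S}v_jE_{ij}\big\|^2\le\epsilon^2\|v\|^2$ for all $|S|\le\delta m$ and all $v\in\R^S$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) At the point $\zeta+\zeta^{-1}$, the $k$th polynomial equals $\sum_{l=0}^k\zeta^{k-2l}$. The spectrum of $X$ lies in $[-2-o(1),2+o(1)]$. Hence $\|U_k\|\le(k+1)\omega^{-k/2}$ for all $k$, and
\[
\sum_i\|\Gamma_ih\|^2=\sum_k\omega^{2k}\|BU_kh\|^2\le\|H\|\sum_k(k+1)^2\omega^k\|h\|^2 .
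\]

(b) Let $g=\Gamma_ih$ and $g_{-1}=0$. We have $\sum_ju_jE_{ij}=\Gamma_iHh-\beta g_0\delta_0$. The recurrence gives
\[
(\Gamma_iHh)_k=(1+\beta)g_k+\sqrt\beta\,(\omega^{-1}g_{k+1}+\omega g_{k-1}).
\]
Since $|\sum_{k\ge0}g_kg_{k+1}|\le\|g\|^2-g_0^2/2$, the inner product in (b) is at least
\[
\big(1+\beta-\sqrt\beta(\omega+\omega^{-1})\big)\|g\|^2+\big(\tfrac12\sqrt\beta(\omega+\omega^{-1})-\beta\big)g_0^2 .
\]
The first coefficient equals $\nu$, and the second is positive.

(c) The left side equals
\[
\sum_k\omega^{2k}\big\|\big((BU_kB^T)_{SS}-\beta\mathbf 1_{\{k=0\}}I\big)v\big\|^2 .
\]
By the bound on $\|U_k\|$, the terms beyond a fixed $k_0$ contribute at most $\epsilon^2\|v\|^2/2$. Multiplying the Marchenko--Pastur density by $\lambda$ gives the semicircle density with mean $1+\beta$ and variance $\beta$. Our polynomials are orthonormal for this density. Hence, for each fixed $k$,
\[
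\frac1m\tr(BU_kB^T)=\frac nm\cdot\frac1n\tr(HU_k)\longrightarrow\beta\mathbf 1_{\{k=0\}} .
\]
Lemma \ref{lem:rip} with small $\delta$ now bounds the terms with $k\le k_0$.
\end{proof}

\subsection{The potential and its drift}

Put $\nu_1=\nu s$, $q=2/\nu_1$ and $K=(10/\nu_1)e^{5q/\nu_1}$. Define $\phi$ by $\phi(0)=0$ and
\[
\phi'(N)=0\quad(N\le1/2),\qquad \phi'(N)=1+Ke^{-qN}\quad(N\ge1),
\]
with $\phi'$ interpolated linearly on $[1/2,1]$. For $N\ge1$,
\begin{equation}\label{eq:phi}
\phi(N+4)-\phi(N)-\nu_1N\phi'(N)\le4-\nu_1N-\tfrac12\nu_1Ke^{-qN}\le-1 .
\end{equation}
For the last inequality, use the term $\nu_1N$ if $N\ge5/\nu_1$, and the exponential term otherwise. Define
\[
\Psi_i(g)=\tau_i^2\,\phi(\|g\|/\tau_i),\qquad W(h)=\sum_i\Psi_i(\Gamma_ih).
\]
Each $\Psi_i$ vanishes on $\{\|g\|\le\tau_i/2\}$. Its gradient is Lipschitz, with a constant that does not depend on $\tau_i$. By Lemma \ref{lem:coord}(a), $\nabla W$ is $C$-Lipschitz and $0\le W(h)\le C\|h\|^2$.

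\begin{lemma}\label{lem:drift}
There is $C_2$, depending only on $\alpha$ and $\eta$, with the following property. For every $\epsilon\in(0,1)$ there is $r_1>0$ such that, with high probability,
\[
\sum_j\big(W(h^j)-W(h)\big)\le-w(F)+C_2\epsilon\|h\|^2\qquad\text{for all }\|h\|\le r_1 .
\]
\end{lemma}

\begin{proof}
Take $\delta$ from Lemma \ref{lem:coord}. Write $g^i=\Gamma_ih$ and $\cA(h)=\{i:\|g^i\|\ge\tau_i/2\}$. This set contains $F$, and hence the support of $e$. Lemma \ref{lem:coord}(a) gives $w(\cA(h))\le C\|h\|^2$, and $\|h^j\|\le C\|h\|$. By \eqref{eq:sparse}, if $r_1$ is small then each set
\[
S_j=\cA(h)\cup\cA(h^j)\cup\{j\}
\]
has at most $\delta m$ elements. In particular, $\sum_{i\in S_j}\|E_{ij}\|^2\le\epsilon^2$ by Lemma \ref{lem:coord}(c).

Only the terms $i\in S_j$ contribute to $W(h^j)-W(h)$. Since $s\beta=\eta$,
\[
\Gamma_ih^j=g^i-\eta f_j\mathbf 1_{\{i=j\}}\delta_0-sf_jE_{ij}.
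\]
We expand in the last term, using the Lipschitz continuity of $\nabla\Psi_i$:
\[
W(h^j)-W(h)\le\Psi_j(g^j-\eta f_j\delta_0)-\Psi_j(g^j)-sf_j\sum_{i\in\cA(h)}\langle\nabla\Psi_i(g^i),E_{ij}\rangle+C\epsilon f_j^2 .
\]
For $i=j$ we moved the base point of the gradient from $g^j-\eta f_j\delta_0$ to $g^j$. This costs at most $Cf_j^2\|E_{jj}\|$, which is included in the last term.

Now sum over $j$, and split $f=u+e$ in the gradient term. By Cauchy--Schwarz and Lemma \ref{lem:coord}(a),(c), the part containing $e$ is at most
\[
s\Big(\sum_i\|\nabla\Psi_i(g^i)\|^2\Big)^{1/2}\epsilon\|e\|\le C\epsilon\|h\|^2 .
\]
For the part containing $u$, put $N_i=\|g^i\|/\tau_i$. The gradient $\nabla\Psi_i(g^i)=\tau_i\phi'(N_i)g^i/\|g^i\|$ is a nonnegative multiple of $g^i$, so Lemma \ref{lem:coord}(b) applies. We obtain
\[
\sum_j\big(W(h^j)-W(h)\big)\le\sum_i\Big[\Psi_i(g^i-\eta f_i\delta_0)-\Psi_i(g^i)-\nu_1\tau_i^2N_i\phi'(N_i)\Big]+C\epsilon\|h\|^2 .
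\]
Subtracting $\eta u_i\delta_0$ from $g^i$ multiplies its coordinate $k=0$ by $1-\eta$, which does not increase the norm. If $i\notin F$, then $f_i=u_i$, and the bracket is at most zero. If $i\in F$, then $N_i\ge1$, and the extra term $\eta e_i\delta_0$ has norm at most $4\tau_i$. The bracket is then at most $-\tau_i^2$ by \eqref{eq:phi}.
\end{proof}

\subsection{Completion of the proof}

Let $V(h)=\|h\|^2+C_1W(h)$, so that $\|h\|^2\le V(h)\le C\|h\|^2$. Choose $\epsilon$ with $C_1C_2\epsilon\le c_1/2$. By \eqref{eq:norm} and Lemma \ref{lem:drift},
\[
\sum_j\big(V(h^j)-V(h)\big)\le-\tfrac12c_1\|h\|^2\qquad\text{for }\|h\|\le r_1 .
\]
The gradient of $V$ is $C$-Lipschitz and vanishes at $0$. Replacing $s$ by $m\mu_j$ thus changes the left side by at most
\[
o(1)\sum_j|f_j|\big(|b_j^T\nabla V(h)|+C|f_j|\big)=o(1)\|h\|^2 .
\]
Divide by $m$. For some $\rho>0$, the actual errors $h_t=z^{(t)}-x$ satisfy
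\[
\E[V(h_{t+1})\mid h_t]\le(1-\rho/n)V(h_t)\qquad\text{whenever }\|h_t\|\le r_1 .
\]
So $(1-\rho/n)^{-t}V(h_t)$, stopped when $\|h_t\|>r_1$, is a nonnegative supermartingale. By the maximal inequality, it never exceeds $V(h_0)/p$, with probability at least $1-p$. If $\|h_0\|\le r_0\sqrt p$ with $r_0$ small, then $V(h_0)/p\le r_1^2$, and on this event the process is never stopped. This proves the theorem for starts near $x$. The same proof applies to $-x$. \qed

\section{Proof of Theorem \ref{th:global}: Global Convergence of IRWF}\label{app:global}

\subsection{Reduction to an invariant set}

Let $r=r_0/2$, with $r_0$ from Theorem \ref{th:local}. From any point with $\dist(z,x)<r$, the conclusion of Theorem \ref{th:global} holds with probability at least $1/2$. Let $\cG_k$ be the set of points from which some sequence of at most $k$ updates leads to such a point. Define the closed set
\[
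\cK=\R^n\setminus\bigcup_{k\ge0}\operatorname{int}\cG_k .
\]
Every $z\in\cK$ has $\dist(z,x)\ge r$.

It suffices to prove that $\cK$ is empty. In that case, by compactness, every ball is contained in some $\cG_k$. From any point of that ball, the conclusion holds with probability at least $m^{-k}/2$. The computation \eqref{eq:norm} is also valid for the actual step sizes, and $w(F)\le2$, so $\sup_t\E\|z^{(t)}\|^2<\infty$. By Fatou's lemma, the iterates almost surely visit some ball infinitely often. The conditional probability of the conclusion, given the first $t$ steps, therefore does not tend to zero. By L\'evy's zero--one law, the conclusion holds almost surely.

Suppose from now on that $\cK\ne\emptyset$.

\begin{lemma}\label{lem:kick}
For every $z\in\cK$ and every $i$, the set $\cK$ contains the orthogonal projection of $z$ onto one of the hyperplanes $\{v:a_i^Tv=\sigma y_i\}$, $\sigma=\pm1$. If $|a_i^Tz-\sigma y_i|<y_i$, it contains the projection with that sign $\sigma$.
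\end{lemma}
\begin{proof}
Call $\sigma$ admissible at $z$ if $\sigma a_i^Tz\ge0$, and let $T^\sigma z=z-\mu_i(a_i^Tz-\sigma y_i)a_i$. At all points near $z$, the algorithm uses a sign that is admissible at $z$. If every admissible image $T^\sigma z$ lay in $\operatorname{int}\cG_k$ for some $k$, continuity would give $z\in\operatorname{int}\cG_{k+1}$. So some admissible image lies in $\cK$.

Repeat this with the same $i$. Each step multiplies $||a_i^Tz|-y_i|$ by at most $|1-\mu_i\|a_i\|^2|<1$. The points therefore converge, along the direction $a_i$, to one of the two hyperplanes, and the limit lies in $\cK$. If $|a_i^Tz-\sigma y_i|<y_i$, then $\sigma$ is the only admissible sign throughout.
\end{proof}

Let $m_1=\lfloor(1+\alpha)n/2\rfloor$. We call the rows after the first $m_1$ the \emph{reserve}. Fix $\theta\in(0,1)$ with $\frac{1+\alpha}2\,\bbP(\theta\le|\xi|\le1/\theta)>1$, where $\xi\sim\cN(0,1)$. Let $\epsilon\in(0,1/2)$ be a small constant, chosen in Appendix \ref{app:last}. Let $\Omega$ consist of the first $\lfloor(1+\epsilon)n\rfloor$ rows among the first $m_1$ that satisfy $\theta\le y_i\le1/\theta$. With high probability there are enough such rows. For $S\subset\Omega$, put
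\[
L_S=x+\ker A_S ,
\]
and let $\Pi_S$ be the orthogonal projector onto $\ker A_S$. The points of $L_S$ solve the equations in $S$ with the correct signs.

\subsection{Moving without losing solved equations}

\begin{lemma}\label{lem:move}
Let $S\subset\Omega$, $v\in\cK\cap L_S$ and $i\notin S$. Write the projection of $v$ given by Lemma \ref{lem:kick} as $v+ta_i/\|a_i\|^2$. If $|t|\le n^{1/5}$, then
\begin{equation}\label{eq:move}
v+t\,\Pi_Sa_i/\|a_i\|^2\in\cK\cap L_S .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $S\ne\emptyset$. Start from $v_0=v+ta_i/\|a_i\|^2$. Let $M_k=\max_{j\in S}|a_j^Tv_k-y_j|$, and obtain $v_{k+1}$ by projecting $v_k$ onto the hyperplane $\{v':a_j^Tv'=y_j\}$ of a maximizing row $j$. This reduces the squared distance to $L_S$ by $M_k^2/\|a_j\|^2$. The initial squared distance is at most $t^2/\|a_i\|^2$, so $\sum_kM_k^2\le2t^2$.

Let $\chi=\max_{j\ne l}|a_j^Ta_l|/\|a_l\|^2\le C\sqrt{(\log n)/n}$. Then $M_0\le\chi|t|$ and $M_{k+1}\le(1+\chi)M_k$. Hence, uniformly in $k$,
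\[
M_k^2\le M_0^2+3\chi\sum_{l<k}M_l^2\le7\chi t^2=o(1).
\]
In particular $M_k<\theta$, so Lemma \ref{lem:kick} keeps every $v_k$ in $\cK$. Finally, $M_k\to0$ and all increments lie in the row space of $A_S$. Thus $v_k$ converges to the projection of $v_0$ onto $L_S$, which is the point in \eqref{eq:move}.
\end{proof}

We call \eqref{eq:move} the \emph{move} with row $i$, and $t$ its \emph{size}. Since $x\in L_S$, the result of a move is at least as close to $x$ as the intermediate point $v_0$.

By Lemma \ref{lem:ball}(a), applied with $(\alpha-1)/2$ in place of $\epsilon$, there is $C_0$ depending only on $\alpha$ such that
\begin{equation}\label{eq:C0}
|a_i^Th|\le2y_i\ \text{ for all but }o(n)\text{ rows}\quad\Longrightarrow\quad\|h\|\le C_0 .
\end{equation}
Indeed, at least $(\alpha-1)n/3$ of these rows also satisfy $|a_i^Th|\ge c\|h\|$, and $\|y\|^2\le2m$.

Call $S\subset\Omega$ \emph{attained} if $\cK\cap L_S$ has a point within distance $C_0+1$ of $x$. In that case, let $z^S$ be a point of $\cK\cap L_S$ nearest to $x$. The empty set is attained. To see this, let $x+h$ be a point of $\cK$ nearest to $x$. Projection with row $i$ changes $a_i^Th$ to $0$ or $-2y_i$ and leaves the component orthogonal to $a_i$ unchanged. So $|a_i^Th|\le2y_i$ for all $i$, and \eqref{eq:C0} applies.

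Similarly, let $S$ be attained and $h=z^S-x$. No row satisfies $2y_i<|a_i^Th|\le n^{1/5}/2$, because its move would lead closer to $x$. At most $Cn^{3/5}$ rows satisfy $|a_i^Th|>n^{1/5}/2$. Therefore
\begin{equation}\label{eq:near}
|a_i^T(z^S-x)|\le2y_i\ \text{ for all but }Cn^{3/5}\text{ rows},\qquad\|z^S-x\|\le C_0 .
\end{equation}

\subsection{Correcting one more sign}

\begin{lemma}\label{lem:grow}
With high probability, the following holds. If $S$ is attained and $|S|\le(1-\epsilon)n$, then $S\cup\{j\}$ is attained for some $j\in\Omega\setminus S$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\epsilon$. Suppose the claim fails. Write $z=z^S$, $\Pi=\Pi_S$ and $G_{ij}=a_i^T\Pi a_j$, and let
\[
\cK'=\{v\in\cK\cap L_S:\|v-z\|\le1\}.
\]
By Lemma \ref{lem:ball}(c), $\|\Pi a_i\|\ge c\sqrt n$ for $i\notin S$.

\emph{Step 1: a forbidden interval.} We have
\begin{equation}\label{eq:gap}
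a_i^Tv\notin(0,2y_i)\qquad\text{for all }v\in\cK',\ i\in\Omega\setminus S .
\end{equation}
Otherwise, repeated moves with row $i$ would all use the sign $+1$. Each would multiply $a_i^Tv-y_i$ by $1-\|\Pi a_i\|^2/\|a_i\|^2\in[0,1)$ without increasing the distance to $x$. Their limit would show that $S\cup\{i\}$ is attained.

Let $I=\{i\in\Omega\setminus S:|a_i^T(z-x)|\le2y_i\}$. By \eqref{eq:near}, it omits only $o(n)$ rows of $\Omega\setminus S$. By \eqref{eq:gap}, each $i\in I$ has either $a_i^Tz\in[-y_i,0]$ or $a_i^Tz\in[2y_i,3y_i]$. Set $\sigma_i=1$ in the first case and $\sigma_i=-1$ in the second. Put $\varrho_i=||a_i^Tz|-y_i|\le C$.

Suppose that $v\in\cK'$, $\|v-z\|\le1/2$, $i\in I$ and $|a_i^T(v-z)|<\theta$. We claim that the move from $v$ with row $i$ has size
\begin{equation}\label{eq:size}
|t_i|\le C,\qquad t_i\le-\varrho_i+|a_i^T(v-z)| .
\end{equation}
Since $t_i=\pm y_i-a_i^Tv$, the first bound is clear, and so is the second when $\sigma_i=-1$. When $\sigma_i=1$, it suffices to show that the move uses the sign $-1$. In this case \eqref{eq:gap} gives $a_i^Tv\in(-2y_i,0]$. If $a_i^Tv<0$, Lemma \ref{lem:kick} gives the sign $-1$. If $a_i^Tv=0$, a move with the sign $+1$ would produce a point of $\cK'$ violating \eqref{eq:gap}.

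\emph{Step 2: a row that can be pushed.} Apply Lemma \ref{lem:ball}(a),(b) with $\epsilon/2$, and recall that $|\Omega|=\lfloor(1+\epsilon)n\rfloor$. The rows in $S$ have zero residual at $z$, so at least $\epsilon n/3$ rows $i\in I$ have $\varrho_i\ge c$. The rows in $S$ are also orthogonal to $\Pi a_i$. So for each $i\in I$, at least $\epsilon n/3$ rows $j\in I$ have $|G_{ij}|\ge c\|\Pi a_i\|\ge c\sqrt n$. Consequently
\[
\sum_{j\in I}\sum_{i\in I}\varrho_i|G_{ij}|\ge cn^{5/2},\qquad\text{whereas}\qquad
\sum_{j\in I}\Big|\sum_{i\in I}\varrho_iG_{ij}\Big|\le\sqrt m\,\|A\|^2\|\varrho\|\le Cn^2 .
\]
Write $t_+=\max\{t,0\}=(|t|+t)/2$. Averaging over $j$, we find $j\in I$ with
\begin{equation}\label{eq:lower}
\sum_{i\in I}\varrho_i(-\sigma_jG_{ij})_+\ge cn^{3/2}.
\end{equation}

\emph{Step 3: an extremal point.} Let $\cK''$ be the compact set of $v\in\cK'$ for which $a_j^Tv$ lies on the same side of the interval $(0,2y_j)$ as $a_j^Tz$. Let $v$ minimize
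\[
\Phi(v)=n^{1/3}\|v-z\|^2-\sigma_ja_j^T(v-z)
\]
over $\cK''$. On this set $\sigma_ja_j^T(v-z)\le y_j$, and $\Phi(z)=0$. Hence
\[
\|v-z\|\le Cn^{-1/6},\qquad\|A(v-z)\|\le Cn^{1/3}.
\]
Also $\sum_iG_{ij}^2=\|A\Pi a_j\|^2\le Cn^2$. So the set
\[
I'=\{i\in I:|a_i^T(v-z)|<\theta,\ |G_{ij}|\le n^{5/6}\}
\]
satisfies $|I\setminus I'|\le Cn^{2/3}$.

For $i\in I'$, the move from $v$ with row $i$ stays in $\cK'$ and changes $a_j^Tv$ by $t_iG_{ij}/\|a_i\|^2=o(1)$. By \eqref{eq:gap} it stays in $\cK''$, so it cannot decrease $\Phi$. Expanding $\Phi$ and using $\Pi(v-z)=v-z$, we get
\[
\sigma_jt_iG_{ij}\le n^{1/3}\big(2t_i\,a_i^T(v-z)+t_i^2\big)\le Cn^{1/3}.
\]
Together with \eqref{eq:size}, this gives
\[
\varrho_i(-\sigma_jG_{ij})_+\le Cn^{1/3}+|a_i^T(v-z)|\,|G_{ij}|\qquad(i\in I').
\]
Sum over $I'$, add the terms from $I\setminus I'$, and apply Cauchy--Schwarz:
\[
\sum_{i\in I}\varrho_i(-\sigma_jG_{ij})_+\le Cn^{4/3}+\Big(\|A(v-z)\|+C\sqrt{|I\setminus I'|}\Big)\|A\Pi a_j\|\le Cn^{4/3}.
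\]
For large $n$ this contradicts \eqref{eq:lower}.
\end{proof}

\subsection{The remaining dimensions}\label{app:last}

By Lemma \ref{lem:grow}, some $S\subset\Omega$ with $|S|=\lceil(1-\epsilon)n\rceil$ is attained. Let $h=z^S-x$. Then $h\in\ker A_S$ and $r\le\|h\|\le C_0$. Write $h=tx+h_\perp$ with $h_\perp\perp x$. We have
\[
|t|\,\theta\sqrt{n/2}\le|t|\,\|A_Sx\|=\|A_Sh_\perp\|\le C\sqrt n\,\|h_\perp\| .
\]
Hence $\|h_\perp\|\ge c_3$ for a constant $c_3>0$. That is, $h$ belongs to
\[
\cD_S=\{h'\in\ker A_S:\|h'\|\le C_0,\ \|h'_\perp\|\ge c_3\}.
\]
The constants $C_0$ and $c_3$, and the constants $p_1,p_2,\delta$ below, do not depend on $\epsilon$.

Condition on the first $m_1$ rows. This fixes $\Omega$ and all the sets $\cD_S$. For a fixed $h_0\in\cD_S$, each reserve row independently satisfies
\[
y_i\ge1,\qquad\tfrac13\le|a_i^Th_0|\le\tfrac23
\]
with probability bounded below. This is because the event is unaffected by our sign normalization, and before it $(a_i^Tx,a_i^Th_0)$ is Gaussian with a bounded, uniformly nondegenerate covariance. So there are $p_1,p_2>0$ such that at least $p_1n$ reserve rows have this property, except with probability $e^{-p_2n}$.

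Choose $\delta\in(0,C_0)$ such that $9\|A\|^2\delta^2<p_1n$ with high probability. Each $\cD_S$ lies in a subspace of dimension at most $\epsilon n$, so it has a $\delta$-net of size at most $(3C_0/\delta)^{\epsilon n}$. There are at most $(e/\epsilon)^{2\epsilon n}$ possible sets $S$. We now choose $\epsilon$ so small that
\[
(3C_0/\delta)^{\epsilon n}(e/\epsilon)^{2\epsilon n}e^{-p_2n}\longrightarrow0 .
\]
With high probability, every net point of every $\cD_S$ then has at least $p_1n$ such rows.

Let $h_0$ be a net point within distance $\delta$ of $h$. Fewer than $p_1n$ rows have $|a_i^T(h-h_0)|\ge1/3$. So some reserve row satisfies
\[
0<|a_i^Th|<1\le y_i .
\]
By Lemma \ref{lem:kick}, the move from $z^S$ with this row uses the sign $+1$. It produces a point of $\cK\cap L_S$ strictly closer to $x$ than $z^S$, a contradiction. Hence $\cK$ is empty, and Theorem \ref{th:global} follows. \qed

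\end{document}
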